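# Nonuniqueness for Hamilton-Jacobi equations with bounded or slowly growing Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $H$ is continuous and $|H|$ grows at most linearly, the equation $u_t+H(Du)=0$ has only one continuous viscosity solution for each convex or Lipschitz initial function. We show that this fails for general initial functions. In dimension one it fails for a smooth initial function and a smooth Hamiltonian that grows as slowly as one wishes. In every dimension $n\ge2$ it fails for a locally Lipschitz initial function and a smooth bounded Hamiltonian. In both cases there is a continuum of locally Lipschitz solutions at mutual distance at most 1. The case of bounded Hamiltonians in dimension one is left open.

## 1. Introduction

For continuous functions $g,H:\mathbb R^n\to\mathbb R$ we consider the problem

$$u_t+H(Du)=0\quad\text{in }\mathbb R^n\times(0,\infty),\tag{1}$$

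$$u(\cdot,0)=g,\tag{2}$$

with no condition on $u$ at infinity. Uniqueness is classical when $H$ is uniformly continuous ([4], [5], [10]), and there is a separate theory for convex $H$ (see [14]). Penot and Volle obtained a comparison result of another kind [13, Theorem 6.8]. If $\limsup_{|p|\to\infty}H(p)/|p|<\infty$, then every continuous supersolution with initial value $g$ lies above the Hopf function

$$v(x,t):=\sup_p\,\big(p\cdot x-g^*(p)-tH(p)\big),$$

where $g^*$ is the convex conjugate of $g$. Related results are in [1] and [3]. This theorem needs neither convexity of $H$ nor a global modulus of continuity. Only the size of $H$ matters. In the same vein, the bound

$$|H(p)|\le C(1+|p|)\tag{3}$$

gives uniqueness whenever $g$ is convex (Proposition 2.1).

One may hope that the convexity of $g$ serves only to provide a formula, and that (3), or at least some stronger growth restriction, gives uniqueness for all $g$. Our purpose is to show that it does not. Call *gauge* a nondecreasing function $\omega:[0,\infty)\to(0,\infty)$ tending to $\infty$. For any gauge we construct, in dimension one, smooth functions $g$ and $H=O(\omega(|p|))$ for which (1)-(2) has a continuum of locally Lipschitz solutions (Theorem 4.3). They coincide up to time 1 and stay within distance 1 of each other. One can also require either $H'=O(\omega(|p|))$ or $g'=O(\omega(|x|))$, although a bound on either derivative would restore uniqueness. For $n\ge2$, with locally Lipschitz $g$, we can take $H$ smooth and bounded (Theorem 5.1). This determines, for $n\ge 2$, exactly which monotone bounds on $|H|$ ensure uniqueness (Corollary 5.2).

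The closest earlier examples concern the conservation law satisfied by $u_x$. Goritskii and Panov [8] found several locally bounded entropy solutions with the same data for the cubic flux; see [9] for further results on power fluxes and [7] for fluxes depending on $x$. The idea of infinitely many shocks arriving from infinity comes from that line of work, where the flux is superlinear. Recently Tran and Yu [15] constructed a smooth bounded $H$ and a function $f$ on a ball of $\mathbb R^4$ that solves $H(Df)=c$ for all $c\in[1,2]$. The functions $f-ct$ then solve (1) on that ball with a common initial value. Their $f$ is nowhere differentiable, and their mechanism cannot occur for locally Lipschitz functions. We know of no earlier example of nonuniqueness for (1)-(2) under (3) with locally Lipschitz solutions, or with $n\le2$. Our construction uses the polygonal fluxes of Dafermos [6].

We write $\partial u$ for the Fréchet subdifferential, which here equals the Hadamard subdifferential used in [13], and $\partial^+u:=-\partial(-u)$. A continuous function $u$ is a *supersolution* if $a+H(p)\ge0$ for all $(p,a)\in\partial u(x,t)$, $t>0$. It is a *subsolution* if $a+H(p)\le0$ for all $(p,a)\in\partial^+u(x,t)$, $t>0$. A *solution* is both. Continuity up to the initial time is always understood. We use the following standard facts.

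**(F1)** Let $H$ be $L$-Lipschitz. If a subsolution and a supersolution on the cone $|x-x_0|\le R-Lt$ are ordered on its base, they are ordered on the whole cone ([4], [2, Chapter III]). By uniform approximation of $H$, comparison therefore holds on $\mathbb R^n\times[0,T]$, without growth conditions, whenever $H$ is uniformly continuous.

**(F2)** For continuous $H$ and Lipschitz $g$ there is a Lipschitz solution. Locally uniform limits of solutions are solutions. A continuous function that is locally a subsolution (or supersolution) on both sides of a hyperplane $t=t_0$ is one across it ([2], [4], [10]).

**(F3)** If $n=1$ and $H$ is smooth, the derivative $u_x$ of a Lipschitz solution is the entropy solution, in the sense of Kružkov [12], of $y_t+H(y)_x=0$ with datum $g'$ (see [11]).

Lipschitz solutions involve only a bounded set of gradients. Hence, by (F1), Lipschitz solutions $u,\tilde u$ for continuous Hamiltonians $H,\tilde H$ satisfy

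$$u(x,t)-\tilde u(x,t)\le\sup\,(u-\tilde u)(\cdot,t_0)+(t-t_0)\sup|H-\tilde H|\qquad(t\ge t_0).\tag{4}$$

## 2. Convex data and linear growth

We first record the positive statement against which the examples should be measured. It is a simple consequence of known results.

**Proposition 2.1.** *Suppose that (3) holds and that $g$ is convex or Lipschitz. Then (1)-(2) has exactly one solution.*

*Proof.* Let $\chi_j$ be continuous and compactly supported, with values in $[0,1]$ and equal to 1 for $|p|\le j$. The functions
$$H_j^\pm:=\chi_jH\pm(1-\chi_j)C(1+|\cdot|)$$
are uniformly continuous, satisfy (3), and $H_j^-\le H\le H_j^+$. If $v_j^\pm$ are solutions for $H_j^\pm$ with datum $g$, then (F1) gives $v_j^+\le u\le v_j^-$ for every solution $u$ of (1)-(2).

If $g$ is Lipschitz, the Lipschitz solution for $H$ serves as both $v_j^+$ and $v_j^-$ for large $j$.

If $g$ is convex, then $g^*$ is superlinear. The Hopf functions $v,v_j^\pm$ of $H,H_j^\pm$ are thus finite and convex on $\mathbb R^n\times\mathbb R$, and equal $g$ at $t=0$. They are solutions by [13, Proposition 2.1 and Theorem 2.4], which assert this for finite convex $g$ on $\mathbb R^n$ and continuous $H\ge-C(1+|\cdot|)$. For fixed $(x,t)$, the suprema defining them can be restricted to a ball independent of $j$. So $v_j^\pm(x,t)=v(x,t)$ for large $j$. □

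The growth assumption of [13, Theorem 6.8] cannot be replaced by any superlinear bound. For $n=1$ it is necessary, as the next statement shows.

**Proposition 2.2.** *Suppose that $\limsup_{r\to+\infty}H(\bar p+re)/r=+\infty$ for some $\bar p$ and some unit vector $e$. Let $g(x)=\bar p\cdot x$. Then there is a continuous supersolution $w$ with $w(\cdot,0)=g$, $w\le v$ and $w\ne v$.*

*Proof.* Here $v=\bar p\cdot x-tH(\bar p)$. We take $w=v+W(e\cdot x,t)$, where $W$ is a supersolution in one space variable for $K(r):=H(\bar p+re)-H(\bar p)$.

Put $\tau_k=2^{-k}$ and $D_0=1$. Given $D_k\ge1$, choose $\rho_k\ge D_k$ such that $\kappa_k:=K(\rho_k)-1\ge2\rho_k/\tau_{k+1}$. By continuity of $K$ there is $\Lambda_k\ge2^kD_k\kappa_k$ with
$$K(\mu\rho_k)\ge\mu\kappa_k-(1-\mu)\Lambda_k\qquad(0\le\mu\le1).$$
Set $D_{k+1}=D_k+\Lambda_k\tau_{k+1}$. The displayed inequality says that
$$Z_k(\xi,t):=\max\{\rho_k(\xi+k)-\kappa_k(t-\tau_k),\ -D_k+\Lambda_k(t-\tau_k)\}$$
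is a supersolution. Where $Z_k<0$ we have $t-\tau_k<D_k/\Lambda_k$, hence $\xi<1-k$.

At time $\tau_{k+1}$ we have $Z_k\ge-D_{k+1}$, and $Z_k<0$ only if $\xi<-k-2$. At such points $Z_{k+1}=-D_{k+1}$. Thus $\min(0,Z_{k+1})\le Z_k$ at that time. Define
$$W(\xi,t):=\min\big(0,\ \inf\{Z_k(\xi,t):\tau_{k+1}\le t\}\big).$$
Locally only finitely many $Z_k$ matter, and each enters the infimum without changing the value of $W$. So $W$ is continuous, vanishes at $t=0$, and is a supersolution by (F2). Finally, $W(-1,1)\le Z_0(-1,1)=-1$. □

## 3. A polygonal Hamiltonian

In this section $n=1$. We construct piecewise affine solutions with a short steep cliff near each point of a sequence $x_k\to-\infty$. When the cliff near $x_{k+1}$ disappears, it emits a new affine piece, which reaches $x_k$ in a time of order $2^{-k}$. The height of this piece determines, with very little loss, the height of the piece emitted next. A free parameter can thus travel from $-\infty$ to the origin in finite time.

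For $k\ge0$ put
$$\tau_k=2^{-k},\qquad b_k=2^k,\qquad h_k=8\cdot4^k.$$
Let $(p_k)$ and $(x_k)$ be any sequences such that

$$p_k\ge1000\,h_k,\qquad p_{k+1}\ge4p_k,\qquad x_0=0,\qquad L_k:=x_k-x_{k+1}\ge10.\tag{5}$$

Set $c_0=10$, $c_{k+1}=L_k/\tau_k$ and
$$r_k=p_k-\frac{h_k+b_k}{c_k},\qquad q_k=\frac{p_k+p_{k+1}}2,\qquad m_k=-2^{k+3}p_{k+2}.$$
Then $r_k\ge0.999\,p_k$, and
$$\dots<m_1<m_0<0<r_0<p_0<q_0<r_1<p_1<q_1<\cdots$$
We call these numbers *nodes*. Let $H_0$ be affine between consecutive nodes, with
$$H_0(m_k)=b_{k+1},\quad H_0(0)=0,\quad H_0(r_k)=-h_k,\quad H_0(p_k)=b_k,\quad H_0(q_k)=\tfrac32b_k.$$
Denote by $\sigma(p,p')$ the slope of the chord of $H_0$ between $p$ and $p'$. Thus $\sigma(r_k,p_k)=c_k\ge10$.

**Lemma 3.1.** *(a) One has $|H_0(p)|\le|p|/500$ for all $p$. For every pair of distinct nodes other than the pairs $\{r_k,p_k\}$, one has $|\sigma|\le1/50$.*

*(b) $H_0$ lies on or below its chord on each of $[m_k,q_{k+1}]$, $[m_k,p_{k+1}]$, $[p_k,p_{k+1}]$, $[r_k,p_k]$.*

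*(c) $H_0$ lies on or above its chord on each of $[m_k,r_k]$, $[r_k,q_k]$, $[p_k,q_k]$.*

*Proof.* (a) The first bound holds at the nodes, hence everywhere. We have $p_k\le\frac25q_k$, $q_k\le\frac58p_{k+1}$ and $|m_k|\le\frac18|m_{k+1}|$. So the pairs in question satisfy $|p-p'|\ge\frac13\max(|p|,|p'|)$, and $|\sigma(p,p')|\le6/500$.

(b) On the first two intervals the chord is at least $b_{k+1}$, while $H_0\le b_{k+1}$ at the interior nodes. On the third, the graph meets the chord at $q_k$ and is below it at $r_{k+1}$. On the fourth $H_0$ is affine.

(c) By (a), $H_0$ is concave on $[r_k,q_k]$, which settles the last two intervals. A node $p$ interior to $[m_k,r_k]$ satisfies $H_0(p)\ge-h_k/4$ and $p\ge m_k/8$. Since $r_k\le|m_k|/128$, we get $r_k-p\le\frac14(r_k-m_k)$. The value of the chord at $p$ is therefore at most $-h_k+\frac14(h_k+b_{k+1})\le-h_k/2$. □

Define $\lambda_k$ by

$$1-\lambda_k=\frac1{p_{k+1}-m_k}\Big(p_{k+1}-p_k+\frac{(r_k-m_k)\,b_k}{h_k+b_{k+1}}\Big).\tag{6}$$

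Then $0<1-\lambda_k\le p_{k+1}/|m_k|+b_k/h_k\le\tau_k/4$, so $\prod_k\lambda_k\ge1/2$. For a parameter $s\in[0,1]$ put $s_k=s\prod_{j\ge k}\lambda_j$. Thus

$$s_k=\lambda_ks_{k+1},\qquad s/2\le s_k\le s.\tag{7}$$

Let $t_k=1+8\tau_k$, and consider the affine solutions
$$\ell_k[p](x,t):=z_k+p(x-x_k)-H_0(p)(t-t_k).$$
Here $z_0=0$, and $z_{k+1}$ is determined by the identity $\ell_{k+1}[p_{k+1}]=\ell_k[p_{k+1}]$. Our solutions are assembled from
$$M_k=\ell_k[m_k],\qquad R_k=\ell_k[r_k],\qquad Q_{k+1}=\ell_k[q_{k+1}]-1,\qquad P_k=\ell_k[p_k]+s_k.$$
Only the $P_k$ depend on $s$. Two of these functions, with slopes $p$ and $p'$, agree on a line of speed $\sigma(p,p')$. Define points $A_k,B_k,C_k$ of the $(x,t)$-plane by
$$A_k:\ P_{k+1}=M_k=R_k,\qquad B_k:\ P_{k+1}=R_{k+1}=Q_{k+1},\qquad C_k:\ P_{k+1}=Q_{k+1}=M_k,$$
and let $\alpha_k,\beta_k,\gamma_k$ be their time coordinates.

**Lemma 3.2.** *These points are well defined and lie in the strip $|x-x_k|\le1/4$. One has $P_k=R_k$ at $A_k$, $\alpha_k\to1$, and*
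$$1<\alpha_{k+1}<\beta_k<\gamma_k<\alpha_k\le9+\tfrac18.$$

*Proof.* The line $P_{k+1}=M_k$ is $x=x_k-\xi_k$, where $\xi_k:=s_{k+1}/(p_{k+1}-m_k)\in[0,\frac1{100}]$. Substitution gives
$$\alpha_k=t_k+\frac{(r_k-m_k)\xi_k}{h_k+b_{k+1}},\qquad\gamma_k=t_k-\tau_k\big(1+s_{k+1}+(q_{k+1}-p_{k+1})\xi_k\big).$$
We have $(r_k-m_k)\xi_k\le1$, $1/h_k\le\tau_k/8$ and $(q_{k+1}-p_{k+1})\xi_k\le1/8$. Hence
$$8\le\frac{\alpha_k-1}{\tau_k}\le8+\frac18,\qquad6-\frac18\le\frac{\gamma_k-1}{\tau_k}\le7.$$
The equality $P_k=R_k$ at $A_k$ reads $s_k=(p_k-r_k)\xi_k+(h_k+b_k)(\alpha_k-t_k)$. By (6), this is the relation $s_k=\lambda_ks_{k+1}$.

The line $P_{k+1}=Q_{k+1}$ passes through $C_k$. By Lemma 3.1(a) it stays in the strip $|x-x_k|\le1/4$ for $0\le t\le10$. The line $P_{k+1}=R_{k+1}$ passes through $A_{k+1}$ with speed $L_k/\tau_k$. It crosses that strip between the times $\alpha_{k+1}+0.9\,\tau_k$ and $\alpha_{k+1}+1.1\,\tau_k$, and meets the first line while doing so. Since $4\le(\alpha_{k+1}-1)/\tau_k\le4+\frac1{16}$, we obtain $4.9\le(\beta_k-1)/\tau_k\le5.2$. □

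**Proposition 3.3.** *There are locally Lipschitz solutions $w_s$, $0\le s\le1$, for $H_0$ on $\mathbb R\times[0,10]$ with the following properties.*

*(a) For $t\le1$, $w_s$ does not depend on $s$, whereas $w_1(1,10)-w_0(1,10)\ge1/2$.*

*(b) For each $N$ there are Lipschitz solutions $w_s^N$ for $H_0$ on $\mathbb R\times[0,10]$, equal to $w_s$ for $x\ge x_N+1$, such that $0\le w_s^N-w_{s'}^N\le s-s'$ whenever $s'\le s$.*

*Proof.* We list the affine pieces of $w_s(\cdot,t)$ from left to right. Two neighbours $F,G$ are separated by the *front* $F|G$, which lies on the line $F=G$. For $0\le t\le1$ the list is

$$\dots,\ M_{k+1},R_{k+1},Q_{k+1},\ M_k,R_k,Q_k,\ \dots,\ M_0,R_0.\tag{8}$$

For $1<t\le\alpha_0$ it is given by the following table, where $k\ge0$ and the final dots stand for the part of (8) to the right of $R_k$.

| Time | Pieces |
|---|---|
| $\alpha_{k+1}\le t\le\beta_k$ | $\dots,P_{k+2},P_{k+1},R_{k+1},Q_{k+1},M_k,R_k,\dots$ |
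| $\beta_k\le t\le\gamma_k$ | $\dots,P_{k+2},P_{k+1},Q_{k+1},M_k,R_k,\dots$ |
| $\gamma_k\le t\le\alpha_k$ | $\dots,P_{k+2},P_{k+1},M_k,R_k,\dots$ |

For $\alpha_0\le t\le10$ the list is $\dots,P_1,P_0,R_0$.

*The fronts are correctly ordered.* Apart from the fronts $P_k|R_k$, each front has speed at most $1/50$ in absolute value and passes through some $A_k$, $B_k$ or $C_k$. It therefore stays within $1/2$ of the corresponding $x_k$. We check that each piece has positive width during its lifetime.

- The left end of $M_k$ has nonnegative speed and its right end has negative speed. They meet at $A_k$.
- The left end of $Q_{k+1}$ has speed $\sigma(r_{k+1},q_{k+1})$ and then the smaller speed $\sigma(p_{k+1},q_{k+1})$. Both exceed the speed $\sigma(m_k,q_{k+1})$ of its right end. The ends meet at $C_k$.
- Until time $\alpha_{k+1}$ the ends of $R_{k+1}$ are near $x_{k+1}$ and $x_k$. They then move on two distinct lines that meet at $B_k$. The piece $R_0$ always occupies a half-line.
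- Both ends of $P_k$ start at $A_k$, the right one being faster. For $k\ge1$ and $t\ge\beta_{k-1}$ they are near $x_k$ and $x_{k-1}$.

Thus $w_s$ is well defined and continuous, and only finitely many pieces meet any bounded set.

*The equation holds.* This is clear inside the pieces. At a front where the slope decreases, $\partial w_s$ is empty and $\partial^+w_s$ is the segment joining the two gradients. The subsolution inequality then says that $H_0$ lies on or below the corresponding chord. These fronts are
$$Q_{k+1}|M_k,\qquad P_{k+1}|M_k,\qquad P_{k+1}|P_k,\qquad P_k|R_k,$$
and Lemma 3.1(b) applies. At a front where the slope increases, the requirement is that $H_0$ lie on or above the chord. These fronts are $M_k|R_k$, $R_k|Q_k$ and $P_k|Q_k$, and Lemma 3.1(c) applies. The isolated points $A_k,B_k,C_k$ are covered by (F2).

*Assertion (a).* No $P_k$ occurs in (8), while $w_s(1,10)=P_0(1,10)$. So (a) follows from (7).

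*Assertion (b).* Let $\Gamma$ consist of the segment $\{x_N-\xi_N\}\times[0,\alpha_N]$ followed by the front $P_{N+1}|P_N$. The segment lies in the closure of the region occupied by $M_N$, so $w_s=P_{N+1}$ on $\Gamma$. Let $w_s^N$ equal $P_{N+1}$ to the left of $\Gamma$ and $w_s$ to its right. This function has finitely many pieces, and its fronts are of the types just checked. It is therefore a Lipschitz solution.

At $t=0$ it equals $\min(P_{N+1},M_N)$ to the left of the front $M_N|R_N$, and is independent of $s$ to the right. The required inequalities thus hold at $t=0$, and (4) extends them to later times. □

## 4. Nonuniqueness on the line

Proposition 3.3 already gives nonuniqueness for $H_0$. We now pass to smooth data and to all positive times.

Let $\eta=1/100$. Round off the corners of $H_0$ in disjoint intervals of radius less than 1. This gives $H\in C^\infty(\mathbb R)$ with $|H-H_0|\le\eta$, and we arrange that on each of these intervals $H'$ lies between the two adjacent slopes. In the same way, $w_0(\cdot,0)$ yields $g\in C^\infty(\mathbb R)$ with $|g-w_0(\cdot,0)|\le\eta$.

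Although $H'$ is unbounded, certain gradient bounds propagate with speed 1.

**Lemma 4.1.** *Let $u$ be a Lipschitz solution for $H$ such that $m_j\le u_x(\cdot,0)\le q_j$ a.e. on $[-R,R]$. Then $m_j\le u_x\le q_j$ a.e. on the set $|x|\le R-t$.*

*Proof.* We claim that $|H(p)-H(q_j)|\le p-q_j$ for $p\ge q_j$. On $[q_j,r_{j+1}-1]$ this holds because $|H'|\le1/50$. For $p\ge r_{j+1}-1$, Lemma 3.1(a) gives
$$|H(p)-H(q_j)|\le p/250+2\eta\le p/3\le p-q_j.$$
By (F3), the function $\varphi=(u_x-q_j)^+$ satisfies $\varphi_t+\Phi_x\le0$ in distributions, where $\Phi=\mathbf 1_{\{u_x>q_j\}}(H(u_x)-H(q_j))$. The claim gives $|\Phi|\le\varphi$. Hence $\int_{|x|<R-t}\varphi\,dx$ does not increase, and so it vanishes. The lower bound is proved in the same way, since $|H'|\le1/50$ on $(-\infty,0]$. □

**Lemma 4.2.** *Let $T\in\{0,1\}$, and let $f$ be locally Lipschitz with $|f-w_0(\cdot,T)|\le\varepsilon$. There are solutions $u_s$, $0\le s\le1$, for $H$ on $\mathbb R\times[T,\infty)$, locally Lipschitz in $(x,t,s)$, such that $u_s(\cdot,T)=f$ and*

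$$0\le u_s-u_{s'}\le s-s'\qquad(s'\le s),\tag{9}$$

$$|u_s-w_s|\le\varepsilon+\eta(t-T)\qquad(T\le t\le10).\tag{10}$$

*Proof.* For $N\ge1$ take a Lipschitz function $\chi_N$ with values in $[0,1]$, with compact support in $(x_N+1,\infty)$, and equal to 1 on $[x_N+2,N]$. Let $u_s^N$ be the Lipschitz solution for $H$ whose value at time $T$ is
$$w_s^N(\cdot,T)+\chi_N\,\big(f-w_0(\cdot,T)\big).$$
By Proposition 3.3 this value equals $f$ on $[x_N+2,N]$. By (4), the functions $u_s^N$ satisfy (9), and they satisfy (10) with $w_s^N$ in place of $w_s$.

Since $m_j\to-\infty$ and $q_j\to\infty$, Lemma 4.1 bounds $\partial_xu_s^N$ on any compact set, uniformly in $s$ and in large $N$. The equation then bounds $\partial_tu_s^N$, and (9) controls the dependence on $s$. A subsequence therefore converges locally uniformly in $(x,t,s)$. By (F2), its limit has the required properties. □

**Theorem 4.3.** *Let $\omega$ be a gauge. There are $g,H\in C^\infty(\mathbb R)$, with $H$ satisfying (3) and $H(p)=O(\omega(|p|))$, for which (1)-(2) has a family of solutions $(u_s)_{0\le s\le1}$ with the following properties. The function $u_s(x,t)$ is locally Lipschitz in $(x,t,s)$, is independent of $s$ for $t\le1$, satisfies (9), and*
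$$u_1(1,10)-u_0(1,10)\ge1/4.$$
*In particular, the family contains a continuum of distinct solutions. Moreover, one can impose either one of the conditions*

*(a) $H'(p)=O(\omega(|p|))$;*

*(b) $g'(x)=O(\omega(|x|))$.*

*Proof.* Apply Lemma 4.2 with $T=0$, $f=g$ and $\varepsilon=\eta$, and let $u$ be one of the resulting solutions. Apply it again with $T=1$, $f=u(\cdot,1)$ and $\varepsilon=2\eta$. Extend the second family by $u$ on $\mathbb R\times[0,1]$. By (F2) we obtain solutions $u_s$ of (1)-(2). By (10) and Proposition 3.3(a),
$$u_1(1,10)-u_0(1,10)\ge\tfrac12-22\eta>\tfrac14.$$
The function $s\mapsto u_s(1,10)$ is continuous, so it takes a continuum of values.

Condition (3) follows from Lemma 3.1(a). It remains to choose the sequences in (5). For $|p|\le p_{k+1}$ we have
$$|H(p)|\le h_{k+1}+1,\qquad|H'(p)|\le\max_{j\le k+1}c_j.$$
Choose $p_k$ so large that $\omega(p_k)\ge h_{k+1}$. Then $H(p)=O(\omega(|p|))$, whatever the $x_k$ are.

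To obtain (a), take $L_k=10$ for all $k$. Then $c_j\le10\cdot2^j\le2h_j$.

To obtain (b), note that $|g'|\le|m_{k+1}|$ on $[x_{k+1},\infty)$, and that the $m_k$ do not depend on the sequence $(x_k)$. It suffices to choose $x_k$ with $\omega(|x_k|)\ge|m_{k+1}|$ for $k\ge1$. □

**Remark.** In neither (a) nor (b) can the gauge be replaced by a constant, by (F1) and Proposition 2.1 respectively.

**Corollary 4.4.** *For every gauge $\omega$ there is a smooth flux $H$, with $|H(p)|+|H'(p)|=O(\omega(|p|))$, such that $y_t+H(y)_x=0$ has a continuum of entropy solutions in $L^\infty_{\rm loc}(\mathbb R\times[0,\infty))$ with the same smooth initial value.*

*Proof.* Take $y_s=\partial_xu_s$ in case (a). Near any given point, $u_s$ agrees with a globally Lipschitz solution started at a slightly earlier time, or at time 0. This follows from (F1), after modifying $H$ outside a bounded interval. By (F3), $y_s$ is therefore an entropy solution with initial value $g'$. Since $\partial_tu_s=-H(y_s)$ a.e., distinct $u_s$ give distinct $y_s$. □

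## 5. Bounded Hamiltonians

We now treat the time variable of Theorem 4.3 as a second space variable $y$, and let the parameter $s$ depend on $t-y$. Estimate (9) then bounds the time derivative, which allows us to truncate the Hamiltonian.

**Theorem 5.1.** *Let $n\ge2$. There are a bounded Hamiltonian $\mathcal H\in C^\infty(\mathbb R^n)$ and a locally Lipschitz initial function $G$ for which (1)-(2) has a continuum of locally Lipschitz solutions. Any two of them differ by at most 1, and each such solution $U$ satisfies $|U(\cdot,t)-G|\le2t$.*

*Proof.* By adding dummy variables we may assume $n=2$. Take $H$, $g$ and $u_s$ from the proof of Theorem 4.3, so that $|H(p)|\le1+|p|$. Choose a bounded nondecreasing $\theta\in C^\infty(\mathbb R)$ such that $\theta(r)=r$ on $[-1,0]$, $\theta'$ decreases strictly from 1 to 0 on $[0,2]$, and $\theta$ is constant on $[2,\infty)$. Put
$$\mathcal H(p,p'):=\theta\big(p'+H(p)\big).$$

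Let $\psi(y,t):=\min_{0\le r\le2}(ry-t\theta(r))$. For $t>0$ the minimizer $r=r(y,t)$ is unique, so $\psi$ is $C^1$ there, with $\psi_y=r$ and $\psi_t=-\theta(r)$. We have $r=0$ for $y\ge t$ and $r=2$ for $y\le0$. Define
$$F(x,y,s):=\begin{cases}u_s(x,y),&y\ge0,\\ y+\min_{|x'-x|\le-y}g(x'),&y\le0,\end{cases}$$
and, for $0\le s\le1$,
$$V_s(x,y,t):=F\big(x,y,\min\{s,(1+t-y)^+\}\big),\qquad U_s:=V_s+\psi.$$

These functions are locally Lipschitz. Since $F$ does not depend on its last argument for $y\le1$, all the $U_s$ have the initial value
$$G(x,y)=F(x,y,0)+\min(0,2y).$$
By (9), $V_s$ is nondecreasing and 1-Lipschitz in $t$ and in $s$. As $0\le\theta(r)\le2$ on $[0,2]$, the two stated bounds follow. Also $U_s(1,10,10)=u_s(1,10)$, so there is a continuum of distinct functions $U_s$.

It remains to verify the equation. Let $t>0$, let $(p,p',a)$ belong to $\partial V_s(x,y,t)$ (resp. $\partial^+V_s(x,y,t)$), and put $E=p'+H(p)$. Then $0\le a\le1$, and we must show that

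$$a-\theta(r)+\theta(E+r)\ge0\qquad(\text{resp. }\le0).\tag{11}$$

If $y<t$, then $V_s$ is locally independent of $t$, so $a=0$. If $y>0$, restrict $V_s$ to the plane through the given point on which $t-y$ is constant. In the coordinates $(x,y)$ this restriction is locally one of the functions $u_{s'}$, and $(p,p'+a)$ is a subgradient (resp. supergradient) of it. Hence

$$E\ge-a\qquad(\text{resp. }E\le-a)\qquad\text{if }y>0.\tag{12}$$

*Case $y\ge t$.* Here $r=0$ and $\theta(-a)=-a$. So (11) follows from (12) and the monotonicity of $\theta$.

*Case $0<y<t$.* Here $a=0$, and (11) follows in the same way.

*Case $y\le0$.* Here $a=0$ and $r=2$. The subsolution inequality holds because $\theta\le\theta(2)$. For $\delta>0$ the definition of $F$ gives
$$V_s(x\pm\delta,y-\delta,t)\le V_s(x,y,t)-\delta.$$
Every subgradient therefore satisfies $p'\ge1+|p|$. Thus $E\ge0$, which gives the supersolution inequality. □

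**Corollary 5.2.** *Let $n\ge2$ and let $\omega:[0,\infty)\to(0,\infty)$ be monotone. The following are equivalent.*

*(a) Problem (1)-(2) has at most one solution for every continuous $g$ and every continuous $H$ with $|H(p)|\le\omega(|p|)$.*

*(b) $\omega(r)\to0$ as $r\to\infty$.*

*Proof.* Under (b), $H$ is uniformly continuous and (F1) applies. If (b) fails, then $\inf\omega>0$. For small $\delta>0$ the Hamiltonian $\delta\mathcal H$ obeys the bound, and the functions $U_s(\cdot,\delta t)$ contradict (a). □

**Remark.** The example carries over to the setting of [13] on any normed space $X$ of dimension at least two. Choose a continuous projection $\pi$ of $X$ onto a plane $Y$, and use the Hamiltonian $p\mapsto\mathcal H(p|_Y)$ and the solutions $U_s(\pi x,t)$.

**Remark.** For $n=1$, assertion (a) of Corollary 5.2 holds if $\omega\to0$. It fails if $\omega\to\infty$, by Theorem 4.3 and the same change of time scale. We do not know whether it holds for constant $\omega$. Our construction uses the unboundedness of $H_0$ to turn a change of height of order 1 into a delay of order $2^{-k}$.
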